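# Counting and locating crowded change-points in high dimensions: the minimax boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong the changes in the mean of a high-dimensional Gaussian sequence must be for their number and locations to be recovered. The known minimax condition charges the whole cost of the dimension to the distance $\delta$ between consecutive change-points. When changes are frequent and sparse, the distance $D$ between two changes of the *same* series can be much larger. We find the minimax boundary as a function of both distances. If each change affects at most $S\le\sqrt p$ of the $p$ series, then as $D/\delta$ grows the required energy falls from order $S$ to order $\sqrt S$, up to logarithms that we identify, and it falls no further. A bottom-up procedure attains the boundary adaptively in nearly linear time, with no restriction on the dimension or the number of change-points. It is also rate-optimal for every profile of distances to the neighboring changes.

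## 1 Introduction

Large panels of time series are now routine in genomics, finance and network monitoring, and their means often shift abruptly (Zhang et al., 2010; Bardwell et al., 2019). A single event usually touches only some of the series. The panel as a whole may therefore change often, although each series changes rarely. This paper quantifies how much this helps.

We consider the model
$$X_{i,t}=f_{i,t}+\varepsilon_{i,t},\qquad i=1,\dots,p,\quad t=1,\dots,n,$$
with independent $N(0,1)$ noise. The change-points $0<\eta_1<\dots<\eta_N<n$ are the times $t$ at which $f_{\cdot,t+1}\ne f_{\cdot,t}$, and $\eta_0=0$, $\eta_{N+1}=n$. The jump $\theta_\ell=f_{\cdot,\eta_\ell+1}-f_{\cdot,\eta_\ell}$ has entries $\theta_{i\ell}$ and support $\Omega_\ell$. Its sparsity, size and spacing are
$$S_\ell=|\Omega_\ell|,\qquad \Delta_\ell=\|\theta_\ell\|^2,\qquad \delta_\ell=(\eta_\ell-\eta_{\ell-1})\wedge(\eta_{\ell+1}-\eta_\ell).$$
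We call $\Delta_\ell\delta_\ell$ its energy. Throughout, $\alpha\in(0,1/4]$ is an error probability and
$$L(r)=\log\{n/(r\alpha)\}.$$

Methods for this model include those of Cho and Fryzlewicz (2015), Wang and Samworth (2018) and Li et al. (2026). Our starting point is Theorem 3 of Maeng, Wang and Fryzlewicz (2026). For $p$ polynomial in $n$ and $N=O(\log n)$, it assumes
$$\min_\ell\Delta_\ell\delta_\ell\gtrsim \mathcal R:=N\log n\,\max_\ell\{S_\ell\log n\wedge(p+\log n)\}.\tag{1}$$
It concludes that $\hat N=N$ and $\max_\ell\Delta_\ell|\hat\eta_\ell-\eta_\ell|\lesssim\mathcal R$ with probability tending to one.

The sharpest general condition we know of is due to Pilliat, Carpentier and Verzelen (2023). They locate $\eta_\ell$ to within order $r\le\delta_\ell$ when
$$\Delta_\ell r\gtrsim L(r)+S_\ell\log\big\{1+\sqrt{pL(r)}/S_\ell\big\}.\tag{2}$$
They also show that (2) with $r=\delta_\ell$ cannot be weakened in terms of $(S_\ell,\Delta_\ell,\delta_\ell)$ alone. Moen et al. (2024) obtain a comparable guarantee. For a single change, Liu et al. (2021) find the testing rate and Reale et al. (2026) find sharp transitions for localization. Verzelen et al. (2023) treat $p=1$. Bastian et al. (2026) allow asynchronous changes, aggregating by a maximum over the series rather than pooling weak evidence.

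We go below (2) by using the long stretches over which individual series are constant. Our contributions are the following.

1. We give a procedure whose guarantee at $\eta_\ell$ depends on the distance from $\eta_\ell$ to the nearest other change of each series (Theorem 1). Up to constants, its condition is never stronger than (2), and it can be weaker by a power of $p$. Under (1), it reduces the error bound from $\mathcal R$ to $\log n$.
2. We prove a matching lower bound for every profile of these distances (Theorem 2).
3. We find the minimax boundary for counting and locating change-points that are $\delta$ apart in the panel and $D=K\delta$ apart within each series (Theorem 3). For sparsity at most $S$, with $S\ge2$, the critical energy for estimating $N$ with error probability $1/n$ is of order
$$L+\frac SK\log\Big(1+\frac{\sqrt{pLK}}S\Big)+\sqrt{SL\log\Big(e+\min\Big\{K,\frac pS,\frac SL\Big\}\Big)},\qquad L=\log n.\tag{3}$$

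At $K=1$, (3) has the order of (2). The last term, which takes over for large $K$, appears to be new. It is the cost of not knowing which of several nearby change-points each series belongs to.

Section 2 describes the procedure, Section 3 states the results and Section 4 gives examples. All theorems are proved in the Appendix.

## 2 Methodology

To separate close change-points, a test must use a short window. The direction onto which that window is projected can, however, be learned from a much longer one. The difficulty is that the long window contains other changes, of arbitrary number and size.

### 2.1 Local contrasts

Draw a $p\times n$ matrix $Z$ of independent $N(0,1)$ variables and put $X'=X+Z$ and $X''=X-Z$. These are independent, with mean $f$ and noise variance 2. This device is standard; see Rasines and Young (2023). For integers $1\le h\le t\wedge(n-t)$, define
$$Y_i'(t,h)=\frac1{2\sqrt h}\sum_{s=1}^h\big(X'_{i,t+s}-X'_{i,t+1-s}\big),$$
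and define $Y_i''(t,h)$ from $X''$ in the same way. All these contrasts have variance one.

### 2.2 Adaptivity to sparsity and to neighboring changes

Fix a radius $r$ and a horizon $H\ge r$, both powers of two, and a threshold $b\ge0$. For a vector $y=(y_h)$ indexed by $h\in\{r,2r,4r,\dots,H\}$, set
$$A(y)=\Big(\min\Big\{\frac{y_H}{\sqrt H},\ \min_h\frac{y_h\vee1}{\sqrt h}\Big\}-b\Big)_+,\qquad w(y)=A(y)-A(-y).$$
At time $t$, series $i$ receives the weight $a_i=w\big((Y_i'(t,h))_h\big)$.

The term $y_H/\sqrt H$ estimates half of the jump at $t$, and $b$ exploits sparsity. The inner minimum protects against the other changes. If the nearest change of series $i$ is at a distance $d\in[r,H]$ from $t$, its contrasts with $h\le d$ are pure noise. Its weight is then of order at most $d^{-1/2}$, however large that change is.

We call $(t,r)$ *significant* if
$$\langle a,Y''(t,r)\rangle>\|a\|\sqrt{10L(r)+2b^2r}\tag{4}$$
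for some power of two $H\in[r,t\wedge(n-t)]$ and some $b\in\mathcal B=\{0\}\cup\{(2^k/n)^{1/2}:k=0,1,\dots\}$.

Projection onto a thresholded direction estimated from independent data goes back to Wang and Samworth (2018). The comparison across window lengths is in the spirit of Lepski (1990).

### 2.3 Bottom-up selection

Let $J(t,r)=\{u\in\mathbb Z:|u-t|<r\}$, the interval with center $t$ and radius $r$. The following rule is a variant of the aggregation scheme of Pilliat et al. (2023).

> **Algorithm 1.** For $r=1,2,4,\dots$ with $r\le n/2$, visit the multiples $t$ of $\lceil r/2\rceil$ in $[r,n-r]$. Retain $J(t,r)$ if $(t,r)$ is significant and $J(t,r)$ meets no interval retained earlier. Return the retained intervals, their number $\hat N$ and their centers $\hat\eta_1<\dots<\hat\eta_{\hat N}$.

The only tuning parameter is $\alpha$.

### 2.4 Computational complexity

There are $\sum_rO\{(n/r)\log(n/r)\}=O(n)$ triples $(t,r,H)$. With cumulative sums and running minima, each costs $O(p)$ operations per value of $b$. All weights vanish when $b\ge B:=2+\max_{i,t}|X'_{i,t}|$. The total cost is therefore $O\{np\log(nB)\}$.

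## 3 Theoretical results

For every series $i$, let $d_{i\ell}$ be the distance from $\eta_\ell$ to the set
$$\{0,n\}\cup\{\eta_m:m\ne\ell,\ i\in\Omega_m\}.$$
Thus $\delta_\ell=\min_id_{i\ell}$. Let $D_\ell$ be the largest integer $D\le\eta_\ell\wedge(n-\eta_\ell)$ for which
$$\sum_{i\in\Omega_\ell:\,d_{i\ell}<D}\big(\theta_{i\ell}^2+1/d_{i\ell}\big)\le10^{-4}\Delta_\ell.\tag{5}$$
Then $D_\ell\ge\min_{i\in\Omega_\ell}d_{i\ell}\ge\delta_\ell$. So $D_\ell$ is the spacing within the affected series, with a few exceptions tolerated. For a vector of distances $\mathbf d=(d_i)$, define
$$V(\mathbf d,x)=\sum_i\frac{e^{-xd_i}}{d_i}.$$

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ such that the following holds for all $n\ge2$, $p$ and $f$. Put $V_\ell=V\big((d_{i\ell}\wedge D_\ell)_{i\le p},\,c_1\Delta_\ell/S_\ell\big)$. For each $\ell$ in a set $\mathcal L\subseteq\{1,\dots,N\}$, let $r_\ell\in[1,1\vee(\delta_\ell/4)]$ satisfy*
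$$\Delta_\ell r_\ell\ge C_1L(r_\ell)\Big(1+\frac{V_\ell}{\Delta_\ell}\Big).\tag{6}$$
*Then, with probability at least $1-\alpha$:*

*(i) every retained interval contains a change-point;*

*(ii) for each $\ell\in\mathcal L$, some retained interval of radius at most $r_\ell$ contains $\eta_\ell$ and no other change-point.*

*In particular, if $\mathcal L=\{1,\dots,N\}$, then*
$$\mathbb P\big(\hat N=N,\ |\hat\eta_\ell-\eta_\ell|<r_\ell\text{ for all }\ell\big)\ge1-\alpha.$$

For any $r\le\delta_\ell$ we have the crude bound $V_\ell\le(p/r)e^{-c_1\Delta_\ell r/S_\ell}$. It has two consequences.

First, (2) with a large enough constant implies (6). This follows from Lemma 2(a) with $y=c_1\Delta_\ell r/S_\ell$ and $x=\sqrt{pL(r)}/S_\ell$.

Second, suppose that $\Delta_\ell\delta_\ell\ge C\{S_\ell\log(ep/S_\ell)+\log n\}$ for all $\ell$, with $C$ large. For large $n$ this follows from the assumptions of Maeng et al. (2026). Then $V_\ell\le S_\ell/\delta_\ell\le\Delta_\ell$. Taking $\alpha=1/n$ and $r_\ell=1\vee(4C_1\log n/\Delta_\ell)$ gives
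$$\mathbb P\Big(\hat N=N,\ \max_\ell\Delta_\ell|\hat\eta_\ell-\eta_\ell|\le4C_1\log n\Big)\ge1-\frac1n.$$

The next result shows that $V$ is intrinsic to the problem. Call a procedure that reports intervals *honest* if, for every $f$, property (i) holds with probability at least $1-\alpha$. This is the guarantee studied by Fryzlewicz (2024). Our lower bounds allow randomized procedures that know all the parameters of the class.

**Theorem 2.** *Let $1\le S\le p$ and $1\le r\le d_1,\dots,d_p\le D\le n/5$ be integers, with $L(D)\ge34$, and let $\Delta>0$. Let $\mathcal P$ be the set of pairs $(f,\ell)$ such that*
$$S_\ell\le S,\qquad\Delta_\ell\ge\Delta,\qquad d_{i\ell}\ge d_i\text{ for all }i,\qquad d_{i\ell}\ge D\text{ for }i\in\Omega_\ell.$$
*Suppose that*
$$\Delta r\le\frac{L(D)}{1300}\Big(1+\frac{V(\mathbf d,60\Delta/S)}{\Delta}\Big).\tag{7}$$
*Then for every honest procedure there is $(f,\ell)\in\mathcal P$ for which, with probability above $1/4$, no reported interval of at most $2r-1$ points contains $\eta_\ell$.*

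On $\mathcal P$ we have $V_\ell\le V(\mathbf d,c_1\Delta/S)$. Suppose that $r\le1\vee(\min_id_i/4)$ and $L(r)\asymp L(D)$. Theorems 1 and 2 then show that, for every profile $\mathbf d$, the critical size has the order of the unique solution $\Delta$ of
$$\Delta r=L(r)\{1+V(\mathbf d,\Delta/S)/\Delta\}.$$

We now turn to recovery of all the change-points. Let $\mathcal F(S,\Delta,\delta,D)$ consist of the signals, with any number of change-points, such that for every $\ell$
$$S_\ell\le S,\qquad\Delta_\ell\ge\Delta,\qquad\delta_\ell\ge\delta,\qquad\min_{i\in\Omega_\ell}d_{i\ell}\ge D.$$
Define
$$\Psi(r,L)=\frac Lr+\frac SD\log\Big(1+\frac{\sqrt{pLD/r}}S\Big)+\sqrt{\frac{SL\Lambda}{r\delta}},\qquad\Lambda=\log\Big(e+\min\Big\{\frac D\delta,\frac pS,\frac{Sr}{L\delta}\Big\}\Big).$$

**Theorem 3.** *There are absolute constants $c_2,C_2>0$ such that the following holds for all integers $1\le S\le p$ and $1\le r\le\delta\le D$, and all $\Delta>0$.*

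*(a) If $r\le1\vee(\delta/4)$ and $\Delta\ge C_2\Psi(r,L(r))$, then Algorithm 1 satisfies*
$$\inf_{f\in\mathcal F(S,\Delta,\delta,D)}\mathbb P\big(\hat N=N,\ |\hat\eta_\ell-\eta_\ell|<r\text{ for all }\ell\big)\ge1-\alpha.\tag{8}$$

*(b) If $D\le n/5$, $L(D)\ge34$ and $\Delta\le c_2\Psi(r,L(D))$, then no estimator satisfies (8).*

*(c) If $D\le n/5$, $L(D)\ge34$, $S\ge2$ and $\Delta\le c_2\Psi(\delta,L(D))$, then no estimator satisfies even $\mathbb P(\hat N=N)\ge1-\alpha$ throughout $\mathcal F(S,\Delta,\delta,D)$.*

Part (a) with $r=1\vee\lfloor\delta/4\rfloor$ and part (c) give (3). The case $\delta=r=1$ is included, so the theorem also gives the boundary for exact recovery when change-points may be adjacent.

The first term of $\Psi$ is needed even if the jump vector is known. The second is the cost of finding the affected series, and it is paid over the long distance $D$. The third is the cost of crowding. For $K\ge p/S$, the middle term of (3) is at most $\sqrt{SL}$ and can be dropped. On the other hand, an energy of order $\sqrt{SL}$ is necessary however large $D$ is.

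The upper and lower bounds agree up to constants whenever $L(r)\asymp L(D)$. This holds if $\alpha\le n^{-\epsilon}$, or if $D\le n^{1-\epsilon}$, for a fixed $\epsilon>0$. Otherwise a logarithmic gap may remain. We have not optimized the constants. We also do not treat the dependent and non-Gaussian noise considered in the appendix of Maeng et al. (2026).

## 4 Examples

In this section $\alpha=1/n$ and $n$ is large.

### 4.1 The effect of the within-series spacing

Take $p=n$ and $S=\lfloor\sqrt n\rfloor$. The required energy $\Delta\delta$ has the following orders.

| Result | Energy |
|---|---|
| Condition (1), for $N=O(\log n)$ | $Nn^{1/2}\log^2n$ |
| Condition (2) | $n^{1/2}\log\log n$ |
| Theorem 3, $K=1$ | $n^{1/2}\log\log n$ |
| Theorem 3, $K=n^\kappa$ with $0<\kappa<1/4$ | $n^{1/2-\kappa}\log n$ |
| Theorem 3, $K\ge n^{1/4}$ | $n^{1/4}\log n$ |

The last three rows are both necessary and sufficient.

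### 4.2 Random supports

The gain needs no special arrangement of the supports. Keep $p$ and $S$ as above, and place change-points every $\delta\le\sqrt n$ steps in $[n/4,3n/4]$. Let the supports be independent uniform $S$-subsets, with nonzero jump entries $\pm\sqrt{\Delta/S}$. Assume $\Delta\delta\ge Cn^{1/4}\log n$ with $C$ large, and put $D=\lceil n^{1/4}\rceil\delta$.

Given the other supports, at most $2n^{3/4}$ series have $d_{i\ell}<D$. The number of them in $\Omega_\ell$ is hypergeometric with mean $\mu\le2n^{1/4}$, and is at least $k$ with probability at most $(e\mu/k)^k$. With probability tending to one it is therefore $O(n^{1/4})$ for all $\ell$ simultaneously.

The left side of (5) is then $O\{n^{1/4}(\Delta/S+1/\delta)\}=o(\Delta)$, so $D_\ell\ge D$. The proof of Theorem 3(a) uses the within-series spacing only through this inequality. Hence all the change-points are recovered with probability tending to one.

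### 4.3 A sparse change next to a dense one

Suppose that $m$ series change at distance $\delta$ from an $S$-sparse change, and that all other distances are at least $D\ge\delta p/m$. Then $V(\mathbf d,x)$ lies between $(m/\delta)e^{-x\delta}$ and twice that value. By Theorems 1 and 2 and Lemma 2, the critical energy for locating the sparse change to within $r\asymp\delta$ is of order
$$\log n+S\log\big(1+\sqrt{m\log n}/S\big).$$
This is (2) with the dimension replaced by the sparsity of the neighbor.

## Appendix A. Proofs

Below, $C$ denotes an absolute constant that may change from line to line.

### A.1 Preparatory lemmas

**Lemma 1.** *Let $y_h=m_h+\xi_h$ for $h\in\{r,2r,\dots,H\}$, where $\xi$ is a centered Gaussian vector with unit variances. Let $\theta\in\mathbb R$. Call $h$ clean if $m_h=\kappa_h\sqrt h\,\theta$ for some $\kappa_h\in[3/8,1/2]$.*

*(a) If every $h$ is clean, then $\theta\,\mathbb Ew(y)\ge\theta^2/336-2b^2$.*

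*(b) For any clean $h$, whatever the other means are,*
$$\theta\,\mathbb Ew(y)\ge-2|\theta|/\sqrt h,\qquad\mathbb Ew(y)^2\le\theta^2+Ch^{-1}e^{-b^2h/4}.$$

**Proof.** Since $w$ is odd, we may assume $\theta\ge0$.

(a) The function $A$ is nondecreasing in each coordinate, and $-\xi$ has the law of $\xi$. Hence $\mathbb EA(-y)\le\mathbb EA(\xi)$, and
$$\mathbb Ew(y)\ge\mathbb E\{A(y)-A(\xi)\},$$
where the integrand is nonnegative. Put $\vartheta=\theta/3$ and
$$G=\{0\le\xi_H\le1/2\}\cap\{\xi_h\ge-\sqrt h\,\vartheta/2\text{ whenever }\sqrt h\,\vartheta>4\}.$$
With $\Phi$ the standard normal distribution function,
$$\mathbb P(G)\ge0.19-\sum_{k\ge0}\Phi(-2\cdot2^{k/2})\ge0.19-0.03>1/7.$$

Work on $G$ and let $x=\xi_H/\sqrt H\ge0$. Treating the cases $\sqrt h\,\vartheta\le4$ and $\sqrt h\,\vartheta>4$ separately, we get for every $h$
$$\frac{y_h\vee1}{\sqrt h}\ge\max\Big(\frac\vartheta4,\frac1{\sqrt H}\Big)\ge\frac\vartheta8+\frac1{2\sqrt H}\ge\frac\vartheta8+x.$$
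Also $y_H/\sqrt H\ge\vartheta+x$. Therefore
$$A(y)-A(\xi)\ge(x+\vartheta/8-b)_+-(x-b)_+\ge(\vartheta/8-b)_+.$$
It follows that $\theta\,\mathbb Ew(y)\ge(\theta^2/24-b\theta)/7$. Now use $b\theta\le\theta^2/48+12b^2$.

(b) Let $U=|\xi_h|\vee1$. As $m_h\ge0$, we have $w(y)\ge-A(-y)\ge-U/\sqrt h$. Since $\mathbb EU\le2$, the first bound follows. Next,
$$|w(y)|\le\Big(\frac{|y_h|\vee1}{\sqrt h}-b\Big)_+\le\frac\theta2+\frac{(U-b\sqrt h)_+}{\sqrt h}.$$
For $x\ge0$ we have $\mathbb E(U-x)_+^2\le e^{-x^2/4}\,\mathbb E(U^2e^{U^2/4})$, and the last expectation is finite. This gives the second bound. ∎

**Lemma 2.** *Let $x,y\ge0$.*

*(a) If $m\ge2$ and $y\ge m\log(1+x)$, then $y^2e^y\ge m^2x^2$.*

*(b) If $0<m\le1$ and $y\le m\log(1+x)$, then $y^2e^y\le m^2x^2$.*

**Proof.** Combine $2(e^{y/2}-1)\le ye^{y/2}\le e^y-1$ with Bernoulli's inequality, applied to $(1+x)^{m/2}$ in (a) and to $(1+x)^m$ in (b). ∎

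The lower bounds compare two dates under a sparse mixture prior, as do Reale et al. (2026) for a single change; see also Ingster et al. (2009). Here the prior is tuned to each distance $d_i$. Consider a block of times $1,\dots,5D$, and set
$$\tau_0=3D,\qquad\tau_1=3D-2r.$$

**Lemma 3.** *Let $I$ be a nonempty set of series, and let $\mathbf d=(d_i)_{i\in I}$ be integers in $[r,D]$. Assume $L=L(D)\ge34$ and (7). Then there are numbers $\gamma_i>0$ and a random set $\Omega\subseteq I$ with the following properties.*

*(a) Almost surely, $|\Omega|\le S$ and $\sum_{i\in\Omega}\gamma_i^2\ge\Delta$.*

*(b) For $\omega\in\{0,1\}$, let $P_\omega$ be the marginal law of a block whose mean, given $\Omega$, is*
$$\gamma_i\,\mathbf 1\{i\in\Omega\}\,\mathbf 1\{\tau_\omega<t\le\tau_0+d_i\}.\tag{9}$$
*Then $R=dP_1/dP_0$ satisfies $E_1R^{1/2}\le100e^{L/4}$.*

**Proof.** If $\Delta r\le L/3$, take all $\gamma_i=\sqrt\Delta$ and let $\Omega$ be a fixed singleton. Then $E_1R^{1/2}=e^{3r\Delta/4}\le e^{L/4}$.

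Now let $\Delta r>L/3$, and write $V=V(\mathbf d,60\Delta/S)$. Then $1/d_i\le\Delta$. Moreover, (7) gives $V\ge4\Delta$ and $r\Delta^2\le LV/650$. Define
$$\gamma_i^2=\frac{20\Delta}S+\frac1{d_i}\le21\Delta,\qquad U=\sum_{i\in I}\gamma_i^2e^{-60\Delta d_i/S}\ge V,\qquad\pi_i=\frac{2\Delta}Ue^{-60\Delta d_i/S}\le\frac12.$$
First let $\Omega$ contain each $i$ independently with probability $\pi_i$. The final prior will be this law conditioned on the event $G$ described in (a).

*The probability of $G$.* The sum $T=\sum_{i\in\Omega}\gamma_i^2$ has mean $2\Delta$ and variance at most $42\Delta^2$. The Paley–Zygmund inequality gives $\mathbb P(T\ge\Delta)\ge1/46$. Since $\sum_i\pi_i\le S/10$,
$$\mathbb P(|\Omega|>S)\le\frac{\mathbb E\{|\Omega|(|\Omega|-1)\}}{S^2}\le\frac1{100}.$$
Thus $\mathbb P(G)\ge1/46-1/100>1/100$.

*The unconditioned likelihood ratio.* Let $\tilde P_\omega$ be the joint law of $(\Omega,X)$ before conditioning. Let $\tilde R$ be the likelihood ratio of the $X$-marginal of $\tilde P_1$ to that of $\tilde P_0$. Relative to the pure noise law $Q$, series $i$ has density $1-\pi_i+\pi_i\rho_\omega\ge1/2$, where $\rho_\omega$ is the likelihood ratio of a shift by $\gamma_i$ on $(\tau_\omega,\tau_0+d_i]$. We have
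$$E_Q\rho_0^2=E_Q\rho_0\rho_1=e^{\gamma_i^2d_i},\qquad E_Q\rho_1^2=e^{\gamma_i^2(d_i+2r)}.$$
As $r\le d_i$, the chi-square divergence in series $i$ satisfies
$$\chi_i^2\le2\pi_i^2\big\{e^{\gamma_i^2(d_i+2r)}-e^{\gamma_i^2d_i}\big\}\le4\pi_i^2r\gamma_i^2e^{3\gamma_i^2d_i}.$$
Hence $\sum_i\chi_i^2\le16e^3r\Delta^2/U\le L/2$. By independence of the series,
$$\tilde E_1\tilde R=\prod_i(1+\chi_i^2)\le e^{L/2}.$$

*Conditioning.* Let $g=\tilde P_0(G\mid X)>0$. By Bayes' formula,
$$R=\tilde R\,\tilde P_1(G\mid X)/g\le\tilde R/g.$$
The variable $g$ depends only on the observations after $\tau_0$. Their joint law with $\Omega$ is the same under $\tilde P_0$ and $\tilde P_1$. Thus $\tilde E_1(\mathbf 1_G/g)=\tilde E_0(\mathbf 1_G/g)=1$. By the Cauchy–Schwarz inequality,
$$E_1R^{1/2}\le\frac{\tilde E_1\{\tilde R^{1/2}(\mathbf 1_G/g)^{1/2}\}}{\mathbb P(G)}\le100e^{L/4}.\qquad∎$$

**Lemma 4.** *In the setting of Lemma 3, let $D\le n/5$ and $M=\lfloor n/(5D)\rfloor$. Let $\bar P_0=P_0^{\otimes M}$. Let $\bar P_1$ be the mixture obtained by replacing one uniformly chosen factor by $P_1$. Then $\bar P_0(E)\le\alpha$ implies $\bar P_1(E)<3/4$, for every event $E$.*

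**Proof.** The likelihood ratio is $\bar R=M^{-1}\sum_{m}R_m$, where $R_m$ is $R$ evaluated on block $m$. Separate the term of the replaced block from the others, which have mean one. Subadditivity of the square root and Jensen's inequality give
$$\bar E_0\bar R^{3/2}=\bar E_1\bar R^{1/2}\le1+100e^{L/4}M^{-1/2}.$$
Since $M\ge n/(10D)$, we have $\alpha/M\le10e^{-L}$. Hölder's inequality now yields
$$\bar P_1(E)^{3/2}\le\sqrt\alpha\,\bar E_0\bar R^{3/2}\le\tfrac12+100\sqrt{10}\,e^{-L/4}<0.57<(3/4)^{3/2}.\qquad∎$$

The likelihood ratio is unaffected by appending pure noise columns, adding a fixed matrix to the data, or adjoining independent randomization. Lemma 4 therefore holds after these operations too.

### A.2 Proofs of Theorems 1–3

**Proof of Theorem 1.**

*Step 1: false rejections.* Suppose that $J(t,r)$ contains no change-point. Then $Y''(t,r)\sim N(0,I_p)$, independently of $a$. Put $x=n/r\ge2$. For fixed $(H,b)$, inequality (4) has probability at most $(\alpha/x)^5e^{-b^2r}$.

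There are at most $2x$ values of $t$ and at most $x$ values of $H$. Also
$$\sum_{b\in\mathcal B}e^{-b^2r}\le1+\sum_{j\ge1}e^{-j/x}\le2x.$$
Summing over $r$, the probability that some such $(t,r)$ is significant is at most $4\alpha^5\sum_r(r/n)^2\le4\alpha^5/3$. Outside this event, (i) holds.

*Step 2: choice of a test.* Fix $\ell\in\mathcal L$ and drop the index $\ell$ from $\eta,\theta,\Omega,\Delta,S,\delta,D,d_i,V$. Let $r$ be the largest power of two not exceeding $r_\ell$, and let $L=L(r)$. Then $1\le L\le2L(r_\ell)$, so (6) gives
$$r\Delta^2\ge(C_1/4)L(\Delta+V).\tag{10}$$

Choose a multiple $t$ of $\lceil r/2\rceil$ with $u:=|t-\eta|\le\lfloor r/4\rfloor$. Then $r+u\le\delta$, so Algorithm 1 visits $(t,r)$. For $d\ge\delta$, let $h(d)$ be the largest power of two with $h(d)+u\le d$. We have $h(d)\ge r$ and $h(d)\ge d/3$. Put
$$\bar d_i=d_i\wedge D,\qquad H=h(D)\le t\wedge(n-t).$$

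Let $\beta\le10^{-4}$ be an absolute constant, to be fixed in Step 4, and set $c_1=\beta/48$. Let $b$ be the largest element of $\mathcal B$ with $b^2\le\beta\Delta/S$. Then
$$b^2\ge\beta\Delta/(2S)-1/n.\tag{11}$$
The constants $C$ below do not depend on $\beta$ or $C_1$.

*Step 3: moments of the weights.* If $h\ge r$ and $h+u\le d_i$, series $i$ can change within $(t-h,t+h]$ only at $\eta$. Hence
$$\mathbb EY_i'(t,h)=\frac{h-u}{2\sqrt h}\,\theta_i,$$
and $h$ is clean in the sense of Lemma 1.

Apply Lemma 1(a) to the series $i\in\Omega$ with $d_i\ge D$. For the other $i\in\Omega$, Lemma 1(b) with $h=h(d_i)$ gives $\theta_i\mathbb Ea_i\ge-2(\theta_i^2+1/d_i)$. By (5),
$$\mathbb E\langle a,\theta\rangle\ge\Big(\frac{1-10^{-4}}{336}-2\beta-2\cdot10^{-4}\Big)\Delta\ge\frac\Delta{400}.$$

Applying Lemma 1(b) to every series with $h=h(\bar d_i)$ gives
$$\mathbb E\|a\|^2\le\Delta+CW,\qquad W=\sum_i\bar d_i^{-1}e^{-b^2\bar d_i/12}.$$
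Since $r\le\bar d_i\le n$, we obtain from (11) that
$$(1+b^2r)W\le24\sum_i\bar d_i^{-1}e^{-b^2\bar d_i/24}\le CV.\tag{12}$$

*Step 4: the test rejects.* Write $X'=f+\sqrt2\,\zeta$, with $\zeta$ standard Gaussian. Each $Y_i'(t,h)$ is a 1-Lipschitz function of row $i$ of $\zeta$. So $a_i$ is $2r^{-1/2}$-Lipschitz in that row, and $\zeta\mapsto a$ is $2r^{-1/2}$-Lipschitz for the Euclidean norms.

A $\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F>\mathbb EF+\lambda z)\le e^{-z^2/2}$ for $z>0$ (Boucheron et al., 2013, Theorem 5.6). We use this twice for $\zeta$, and once for $X''$ conditionally on $X'$. With probability at least $1-3e^{-4L}$,
$$\langle a,\theta\rangle\ge\frac{\Delta}{400}-2\sqrt{\frac{8L\Delta}r},\qquad\|a\|\le\sqrt{\Delta+CW}+2\sqrt{\frac{8L}r},$$
$$\langle a,Y''(t,r)\rangle\ge\frac{r-u}{2\sqrt r}\langle a,\theta\rangle-\sqrt{8L}\,\|a\|.$$
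For large $C_1$, (10) turns the first two bounds into $\langle a,\theta\rangle\ge\Delta/800$ and $\|a\|^2\le C(\Delta+W)$. So (4) holds as soon as
$$(3/6400)^2\,r\Delta^2>(36L+4b^2r)\|a\|^2.\tag{13}$$
By (12), (10) and $b^2\le\beta\Delta$, the right side of (13) is at most
$$C\{L(\Delta+V)+b^2r\Delta\}\le C(4/C_1+\beta)\,r\Delta^2.$$
Fixing $\beta$ small and $C_1$ large ensures (13).

Since $e^{-4L}\le\alpha^4\delta_\ell/n$ and $\sum_\ell\delta_\ell\le n$, the failure probabilities sum over $\ell\in\mathcal L$ to at most $3\alpha^4$. Together with Step 1, the total is below $\alpha$.

*Step 5: selection.* Work outside the failure events. As $(t,r)$ is significant, some retained interval $J(t',r')$ with $r'\le r$ meets $J(t,r)$; it may be $J(t,r)$ itself. All its points lie within $u+3(r-1)<\delta$ of $\eta$. By (i) it contains a change-point, which can only be $\eta$. This proves (ii).

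The retained intervals are disjoint, so (i) gives $\hat N\le N$. If $\mathcal L=\{1,\dots,N\}$, then (ii) gives each change-point its own interval, and the last assertion follows. ∎

**Proof of Theorem 2.** Apply Lemmas 3 and 4 with $I=\{1,\dots,p\}$, laying the $M$ blocks end to end. Add the fixed signal in which series $i$ steps up by $\gamma_i$ at the point $\tau_0+d_i$ of every block. The effect of (9) is to move this step to $\tau_\omega$ when $i\in\Omega$.

Each series now changes exactly once per block, at a position in $[D,4D]$. Under $\bar P_1$, the signal and the change-point $\tau_1$ of the replaced block form a pair in $\mathcal P$. Under $\bar P_0$, the point $\tau_1$ of every block is at distance at least $2r$ from all change-points.

Let $E$ be the event that some reported interval of at most $2r-1$ points contains the point $\tau_1$ of some block. Honesty gives $\bar P_0(E)\le\alpha$. By Lemma 4, $\bar P_1(E)<3/4$. The same inequality then holds for some signal in the support of the prior, which proves the theorem. ∎

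**Proof of Theorem 3.** Write $T_1,T_2,T_3$ for the three terms of $\Psi(r,L)$, and put
$$x=\frac{\sqrt{pLD/r}}S,\qquad q=\frac{Sr}{L\delta}.$$

*(a)* Here $L=L(r)$. Fix $\ell$. We have $D\le D_\ell\le\eta_\ell\wedge(n-\eta_\ell)$, so a series with $d_{i\ell}<D$ has another change at distance $d_{i\ell}$. At most $2(k-1)$ other change-points lie at distance less than $k\delta$ from $\eta_\ell$. Hence at most $2(k-1)S$ of these series have $d_{i\ell}<k\delta$.

Sort these series by $d_{i\ell}$ and split them into batches of $2S$. Those in batch $k$ have $d_{i\ell}\ge k\delta$. The batch is empty unless $k\le(D/\delta)\wedge(p/S)$. Therefore
$$V_\ell\le\frac pDe^{-y}+\frac{2S}\delta\sum_{k\le(D/\delta)\wedge(p/S)}\frac{e^{-c_1k\Delta\delta/S}}k,\qquad y=\frac{c_1\Delta D}S.$$

Take $C_2\ge2/c_1$. From $\Delta\ge C_2T_1$ we get $c_1\Delta\delta/S\ge1/q$. Using $\sum_{k\ge1}e^{-k/q}/k\le\log(1+q)$ and the usual bound on harmonic sums, the sum above is at most $2\Lambda$.

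From $\Delta\ge C_2T_2$ and Lemma 2(a) with $m=c_1C_2$, we get $r\Delta^2\ge C_2^2L(p/D)e^{-y}$. From $\Delta\ge C_2T_3$, we get $r\Delta^2\ge C_2^2LS\Lambda/\delta$. Consequently
$$\frac L{\Delta_\ell r}\Big(1+\frac{V_\ell}{\Delta_\ell}\Big)\le\frac1{C_2}+\frac5{C_2^2}.$$
For large $C_2$, (6) holds with $r_\ell=r$ for every $\ell$, and Theorem 1 gives (8).

*(b)* Now $L=L(D)$. Let $c=6c_2\le1/60$. If $q\le1$, then $T_3=T_1\sqrt{q\Lambda}\le2T_1$. So at least one of the following two cases occurs. In each we verify (7) and place the priors of Lemma 4 on $\mathcal F(S,\Delta,\delta,D)$.

*Case 1: $\Delta\le c\max(T_1,T_2)$.* Take $I=\{1,\dots,p\}$ and all $d_i=D$. If $\Delta\le cT_1$, then (7) holds for small $c$. If $\Delta\le cT_2$, Lemma 2(b) with $y=60\Delta D/S$ and $m=60c$ gives
$$r\Delta^2\le c^2L\,V(\mathbf d,60\Delta/S),$$
and (7) again holds for small $c$. Use the means (9) with nothing added. Each block has the two change-points $\tau_\omega$ and $4D$, and the signal belongs to the class.

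*Case 2: $\Delta\le cT_3$ and $q>1$.* Then $S>L\ge34$. Put
$$k_0=\big\lfloor\min(D/\delta,\ p/S,\ q^{1/4})\big\rfloor\ge1.$$
Form $k_0$ disjoint groups of $S$ series, and set one series aside in each group. Let $I$ consist of the remaining series of the groups, with $d_i=k\delta$ in group $k$.

As $\Lambda\le2\sqrt q$, we have $\Delta k_0\delta/S\le ck_0\sqrt{\Lambda/q}\le2c$. Also $\Lambda\le\log\{e+(k_0+1)^4\}\le C\sum_{k\le k_0}1/k$. Hence
$$V(\mathbf d,60\Delta/S)\ge e^{-2}\,\frac{S-1}\delta\sum_{k\le k_0}\frac1k\ge\frac{S\Lambda}{C\delta}.$$
Since $r\Delta^2\le c^2LS\Lambda/\delta$, (7) holds for small $c$.

Add the following fixed signal. At the point $\tau_0+k\delta$ of every block, each $i\in I$ in group $k$ steps up by $\gamma_i$, and the series set aside in that group steps up by $\sqrt\Delta$. As before, (9) moves the steps of the series in $\Omega$ to $\tau_\omega$.

The change-points of a block are $\tau_\omega$ and $\tau_0+k\delta$ for $1\le k\le k_0$. Each has sparsity at most $S$ and size at least $\Delta$. Each series changes at most once per block, within $[D,4D]$. So the signal belongs to the class.

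In both cases, let $E$ be the event that some estimate lies at distance less than $r$ from the point $\tau_1$ of some block. Under $\bar P_0$, these points are at least $2r$ from every change-point. Under $\bar P_1$, one of them is a change-point. An estimator satisfying (8) would thus have $\bar P_0(E)\le\alpha$ and $\bar P_1(E)\ge3/4$, contrary to Lemma 4.

*(c)* For $S\ge2$, replacing $(p,S)$ by $(p-1,S-1)$ reduces $\Psi$ by at most an absolute factor. After decreasing $c_2$, we may therefore carry out the construction of (b) on the first $p-1$ series, with sparsity $S-1$ and $r=\delta$. Let series $p$ step up by $\sqrt\Delta$ at the point $\tau_0$ of every block.

When $\omega=0$, this step joins the change-point already at $\tau_0$, whose sparsity stays at most $S$. When $\omega=1$, it forms a separate change-point at distance $2\delta$ from $\tau_1$. All the resulting signals lie in $\mathcal F(S,\Delta,\delta,D)$.

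Thus $N$ equals a fixed number $N_0$ under $\bar P_0$, and equals $N_0+1$ under $\bar P_1$. Lemma 4 with $E=\{\hat N=N_0+1\}$ completes the proof. ∎
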